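# Generalized Binary Search For Balanced Classifiers With Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Binary Search (GBS) identifies one of $n$ hypotheses by repeatedly choosing the test that divides the remaining hypotheses most evenly. Linear classifiers on $\{0,1\}^d$ are known to be split-neighborly when their weights lie in $\{-1,0,1\}$, many weights are nonzero, and the threshold is balanced. For integer weights as large as $W$, the known algorithms use $d^{O(W)}$ queries, and order $d^W$ is unavoidable without balance. We show that balance removes the dimension from the split constant for every $W$. If the overshoot and undershoot of the threshold are within a factor $r$ of each other, the problem is $(O(r))^W$-split-neighborly, and this is tight up to the constant in the base. Under constant coherence, GBS therefore uses $(O(r))^W\log n$ queries, while some instances require $\frac13 r^{W-2}\log n$ queries from every deterministic algorithm.

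## 1 Introduction

In sequential hypothesis testing, a learner performs tests until only one of $n$ hypotheses is consistent with the results. Generalized Binary Search (GBS) is the greedy rule that always picks the most even split (Garey and Graham, 1974; Nowak, 2011). A basic instance is a weighted vote. There are $d$ voters with unknown integer weights, and a test reveals whether a chosen coalition exceeds an unknown threshold. We would like to know when GBS solves this problem with the optimal $O(\log n)$ tests.

Two lines of work give very different answers. Mussmann and Liang (2018) introduced the *split-neighborly* condition and verified it for weights in $\{-1,0,1\}$, with a parameter that does not depend on $d$. They require the threshold to be balanced: the most by which a test can overshoot it and the most by which a test can undershoot it must be within a factor $r$. In contrast, for weights in $\{0,\dots,W\}$ and an arbitrary threshold, order $d^W$ queries are necessary (Abboud et al., 1999) and $d^{O(W)}$ suffice (Abasi et al., 2014), even though $\log n=O(d)$ for fixed $W$. This raises the question of whether the dimension-free behavior comes from the balance or is special to ternary weights.

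In this paper, we show that it comes from the balance, and we determine the cost of larger weights. Every class of $r$-balanced classifiers with weights in $\{-W,\dots,W\}$ is $(Cr)^W$-split-neighborly, where $C$ is an absolute constant. For $r\ge2$, no bound below $(r+1)^W-2$ holds in all dimensions. Thus the base of the exponential is the imbalance $r$, which can be of order $d$ only when the threshold is extreme. We apply the result to the class of all balanced classifiers, to weighted majority votes, and to sparse classifiers. In particular, for fixed $r$ and $W$, GBS learns a balanced classifier from one example of each label with $O(d)$ queries.

### 1.1 Notation

We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm. For a finite set $V$, the symbols $\Pr_{h\in V}$ and $\mathbb E_{h\in V}$ refer to the uniform distribution. Distance on $\{0,1\}^d$ is Hamming distance, and $B(x,s)$ is the closed ball of radius $s$ around $x$. An *edge* is a pair of points at distance one. It is a *boundary edge* of a Boolean function if the function takes different values at its two ends.

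## 2 Problem statement

Let $\mathcal H$ be a set of $n$ distinct functions from a set of tests $\mathcal X$ to $\{0,1\}$. An algorithm chooses tests $x$ adaptively and observes $h^*(x)$ for an unknown $h^*\in\mathcal H$. The version space $V$ consists of the hypotheses consistent with the results so far, and the algorithm stops when $|V|=1$. GBS chooses a test minimizing $|\mathbb E_{h\in V}[h(x)]-1/2|$, with ties broken arbitrarily. All algorithms are deterministic, and cost means the worst-case number of queries.

A *$W$-bounded classifier* is a function on $\{0,1\}^d$ of the form
$$h(x)=\mathbf 1[a(x)>0],\qquad a(x)=w\cdot x-\theta,\qquad w\in\{-W,\dots,W\}^d,\quad \theta\in\mathbb Z+\tfrac12 .$$
Its *overshoot* is $a_+=\max_x a(x)$ and its *undershoot* is $a_-=-\min_x a(x)$, so that $a_++a_-=\|w\|_1$. For $r\ge 1$, the classifier is *$r$-balanced* if $a_+\le ra_-$ and $a_-\le ra_+$. Equivalently,
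$$\min(a_+,a_-)\ \ge\ \frac{\|w\|_1}{r+1}.$$

**Problem 1 (Balanced classifiers with small weights).** *Fix an integer $W\ge1$ and a real $r\ge1$. Let $\mathcal X=\{0,1\}^d$, and let $\mathcal H$ be any set of functions that each have a $W$-bounded, $r$-balanced representation.*

We fix one such representation for each hypothesis. The signs, supports and thresholds may all vary between hypotheses.

As an example, give every voter weight $W$, except for a hidden set $I$ of $W$ voters who have weight $W-1$. With a suitable threshold, every coalition of more than $t$ voters wins and every coalition of fewer than $t$ loses. A coalition of exactly $t$ wins unless it contains all of $I$. A test then detects at most a $(t/d)^W$ fraction of the possible sets $I$, and balance allows $t/d$ to be about $1/(r+1)$. We will prove that no version space with a nonconstant majority is much harder to split than this one.

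## 3 General analysis

### 3.1 Splits

The *split constant* of a test $x$ on $V$ is $\min_{y\in\{0,1\}}\Pr_{h\in V}[h(x)=y]$. Suppose every test has split constant less than $\beta\le1/2$. Then $V$ has a *majority function* $f:\mathcal X\to\{0,1\}$ satisfying
$$\Pr_{h\in V}[h(x)\ne f(x)]<\beta\qquad\text{for every }x. \tag{1}$$
We say that $h$ *errs* at $x$ if $h(x)\ne f(x)$. The function $f$ need not belong to $\mathcal H$, and we do not assume that it is a linear classifier.

### 3.2 Earlier work: split-neighborly and coherence

Let $\Delta(x,x')=\{h\in\mathcal H:h(x)=0,\ h(x')=1\}$.

**Definition 3.1 (Mussmann and Liang, 2018).** Draw an arc from $x$ to $x'$ if every $V\subseteq\Delta(x,x')$ with $|V|\ge2$ has a test with split constant at least $\alpha$. The problem is *$1/\alpha$-split-neighborly* if this graph on tests is strongly connected.

**Definition 3.2 (Nowak, 2011).** The *coherence parameter* is the largest $c$ for which some distribution $P$ on tests has $\mathbb E_{x\sim P}[h(x)]\in[c,1-c]$ for all $h\in\mathcal H$.

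Here we use the normalization of Mussmann and Liang, who proved the following.

**Theorem 3.1 (Mussmann and Liang, 2018).**

*(a) If a problem is $1/\alpha$-split-neighborly and has coherence $c$, then every set of at least two hypotheses has a test with split constant at least $\min\bigl(c,\frac1{1/\alpha+2}\bigr)$.*

*(b) Suppose that $W=1$ and that every hypothesis satisfies $a_++\frac12\le r(a_--\frac12)-\frac d8$ and $a_--\frac12\le r(a_+-\frac12)-\frac d8$. Then the problem is $\max(16,8r)$-split-neighborly.*

The assumptions in (b) imply $r$-balance. They also force at least $d/(4r)$ weights to be nonzero, which we will not need.

### 3.3 Balanced classifiers are split-neighborly

The following lemma is the core of the paper.

**Lemma 3.1.** *Let $V$ be a set of at least two hypotheses from Problem 1, and let*
$$\beta=(2^{26}r)^{-W}.$$
*If every test has split constant less than $\beta$ on $V$, then the majority function of $V$ is constant.*

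The proof is in the appendix, and we outline it here. Suppose that $f$ is not constant. Among any $W+1$ relevant coordinates, some two often carry the same weight, and this forces $f$ to be exactly symmetric in them. Hence $f$ depends only on the number of ones in each of at most $W+1$ blocks of coordinates. Fixing these numbers defines a *slice* of the cube. Balance supplies a boundary edge of $f$ at which all blocks have roughly the same density $p$ of ones, with $p(1-p)=\Omega(1/r)$. The ball of radius $4W$ around this edge meets only $2^{O(W)}$ slices, however large $d$ is.

Next, a hypothesis that errs on even one boundary edge in this ball must err on an $(\Omega(1/r))^W$ fraction of some slice. The reason is that an error can be produced by fixing at most $W$ pairs of coordinates, with a one and a zero in each pair. Each pair costs a factor of order $p(1-p)$, which gives the exact exponent $W$. By (1), most hypotheses then agree with $f$ at every point near the edge. Finally, two $W$-bounded classifiers that agree near a common boundary edge are identical, which is a contradiction.

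The lemma gives our main theorem.

**Theorem 3.2.** *Every instance of Problem 1 is $(2^{26}r)^W$-split-neighborly. If it has coherence $c>0$, then the cost of GBS is at most*
$$\max\bigl(1/c,\ (2^{26}r)^W\bigr)\,\ln n .$$

*Proof.* If $V\subseteq\Delta(x,x')$ has a majority function, that function is $0$ at $x$ and $1$ at $x'$. By Lemma 3.1, every arc of the test graph is therefore present.

Let $\beta'=\min(c,\beta)$, and suppose that some $V$ with $|V|\ge2$ has no test with split constant at least $\beta'$. Its majority function is constant by Lemma 3.1. So either $\mathbb E_{h\in V}[h(x)]<c$ for all $x$, or $\mathbb E_{h\in V}[h(x)]>1-c$ for all $x$. Averaging over $P$ contradicts coherence. Thus, if GBS makes $m$ queries, then $1\le n(1-\beta')^m$, and $m\le(\ln n)/\beta'$. ∎

### 3.4 Necessity of the dependence on $r$ and $W$

The example of Section 2 shows that only the constant $2^{26}$ can be improved in the split-neighborly parameter.

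**Proposition 3.1.** *Let $r\ge2$, $d\ge\max(6,W(r+1))$ and $\delta=\frac1{r+1}+\frac2d$. There is an instance of Problem 1 with nonnegative weights and coherence $1/2$ in which every test has split constant at most $\delta^W$ on $\mathcal H$. Every algorithm has cost at least $\delta^{-W}/2$ on this instance. If the instance is $1/\alpha$-split-neighborly, then $1/\alpha\ge\delta^{-W}-2$.*

Letting $d\to\infty$, the best parameter valid in all dimensions lies between
$$(r+1)^W-2\qquad\text{and}\qquad(2^{26}r)^W .$$

One might hope that a better algorithm pays the exponential factor only once, instead of multiplying it by $\log n$. This is not possible.

**Proposition 3.2.** *For $r\ge2$ and $W\ge2$, there are instances of Problem 1 with coherence $1/2$ and arbitrarily large $n$ on which every algorithm has cost at least $\frac13r^{W-2}\log n$.*

Both proofs are in the appendix.

## 4 Application of analysis

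Each application requires only a bound on the coherence and a count of the hypotheses.

### 4.1 All balanced classifiers

When the signs of the weights are unknown, even finding both labels can be hard. For instance, the indicator of a Hamming ball of radius about $d/3$ is $1$-bounded and $2$-balanced, and each test hits an exponentially small fraction of these balls. We therefore give the learner one arbitrary negative example $x$ and one arbitrary positive example $x'$. The remaining class $\Delta(x,x')$ has coherence $1/2$. For nonnegative weights, the examples $0^d$ and $1^d$ are always available.

**Corollary 4.1.** *From one example of each label, GBS learns any $W$-bounded, $r$-balanced classifier with $O\bigl((2^{26}r)^W d\log(2W)\bigr)$ queries. For fixed $r\ge2$ and $W=W(d)$, this task can be solved with $\mathrm{poly}(d)$ queries if and only if $W=O(\log d)$.*

*Proof.* Each $w$ has at most $Wd$ thresholds that give a nonconstant function. Hence $n\le Wd(2W+1)^d$, and Theorem 3.2 gives the upper bound. For the converse, give the examples $0^d$ and $1^d$, and apply Proposition 3.1 with the weight bound $W'=\min(W,\lfloor d/(r+1)\rfloor)$. For large $d$ we have $\delta\le2/3$, so the cost is at least $\frac12(3/2)^{W'}$. ∎

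### 4.2 Weighted majority votes

A *weighted majority* is a function $\mathbf 1[\sum_iw_i(2x_i-1)>0]$, where the integer weights have an odd sum so that there are no ties. Complementing $x$ negates the sum. Such a function is therefore $1$-balanced, and the uniform distribution on tests gives coherence $1/2$. No initial examples are needed.

**Corollary 4.2.** *On any set of $n$ weighted majorities with $|w_i|\le W$, GBS has cost at most $2^{26W}\ln n$.*

The dependence on $W$ is exponential even here. Write $z_i=2x_i-1$, and consider the sign of $Wz_0+\sum_{i=1}^{W+1}\sigma_iz_i$ for $\sigma\in\{-1,1\}^{W+1}$. At each test, exactly one of these $2^{W+1}$ hypotheses disagrees with $z_0$.

### 4.3 Sparse classifiers

At most $Ws(2Wd+1)^s$ nonconstant $W$-bounded classifiers have at most $s$ nonzero weights. Since Theorem 3.2 has no density assumption, it gives a cost logarithmic in the dimension.

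**Corollary 4.3.** *On the class of $W$-bounded, $r$-balanced classifiers with at most $s$ nonzero weights, GBS started from one example of each label has cost $O\bigl((2^{26}r)^W s\log(2Wd)\bigr)$.*

## 5 Discussion and related work

The closest result is Theorem 3.1(b), due to Mussmann and Liang (2018). We follow their plan of assuming that no good split exists and studying the majority labels. Their proof recovers each majority weight from two tests next to a boundary edge. This is possible because a single coordinate always suffices to cross the threshold there. With larger weights, a light coordinate may have no visible effect until many others are also flipped, so we recover the symmetries of the majority function instead. For $W=1$ and under their density assumption, their constant is much better than ours, which we have not optimized.

Learning small-weight classifiers from membership queries was studied by Abboud et al. (1999). For nonnegative weights they gave a $d^{O(W^5)}$ algorithm and a lower bound of order $d^W$. Proposition 3.1 is a balanced counterpart of that lower bound. Abasi et al. (2014) improved the upper bound to $d^{O(W)}$, using the symmetric variables of the target and a zero-sum lemma. Our Lemma 6.1 is a form of their zero-sum lemma. Our Lemma 6.2 is modeled on their result that two classifiers with nonnegative weights can be distinguished within distance $8W^3+O(W^2)$ of a minterm. The last step of its proof uses the parallelogram identity behind the classical asummability property of threshold functions (Muroga, 1971). Querying a whole Hamming ball still costs $d^{\Theta(W)}$, and the passage to slices is what removes $d$.

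Bounding query cost through the majority function of the version space is a standard idea (Hegedüs, 1995; Hellerstein et al., 1996). General guarantees for GBS compare it with the optimal strategy (Dasgupta, 2004), but do not say what that strategy costs. Nearly optimal bounds for arbitrary linear classifiers are known when tests can be placed anywhere in $\mathbb R^d$ (Hopkins et al., 2020). Our lower bounds show that such results do not carry over to tests in the cube, even under perfect balance.

Two questions remain. First, our bounds count queries, and a direct implementation of GBS takes exponential time. We do not know whether balanced classifiers can be learned in time $(O(r))^W\mathrm{poly}(d)$. Second, although the exponent of $r$ in the split-neighborly parameter is exactly $W$, its exponent in the optimal coefficient of $\log n$ is only placed between $W-2$ and $W$.

## 6 Appendix

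One flip changes $a$ by at most $W$. Hence, if $\{x,x'\}$ is an edge with $h(x)=0$ and $h(x')=1$, then
$$-W<a(x)<0<a(x')<W. \tag{2}$$

### 6.1 Classifiers are determined locally

**Lemma 6.1.** *Let $(v_i)_{i\in M}$ be integers with $|v_i|\le W$ and $|M|\ge2W$. Suppose that $s\in\mathbb Z+\frac12$ and $s+\sum_{i\in M}v_i$ both lie in $(-W,W)$. Then some nonempty $A\subseteq M$ with $|A|\le2W$ has $\sum_{i\in A}v_i=0$.*

*Proof.* Start at $s$ and add the terms one at a time. When the total is positive, add a nonpositive term, and when it is negative, add a nonnegative term. If no term of the required sign remains, the remaining terms move the total monotonically to its final value. So every total lies in $(-W,W)$. This interval contains $2W$ half-integers, so two of the first $2W+1$ totals are equal. Take the terms added between them. ∎

**Lemma 6.2.** *Let $\{x^-,x^+\}$ be an edge. Let $h\ne h'$ be $W$-bounded classifiers that are both $0$ at $x^-$ and both $1$ at $x^+$. Then $h$ and $h'$ disagree somewhere in $B(x^+,4W-1)$.*

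*Proof.* Choose a point of disagreement closest to $x^+$, and let $L$ be the set of coordinates in which it differs from $x^+$. Suppose that $|L|\ge4W$.

Identify each $A\subseteq L$ with the point obtained from $x^+$ by flipping the coordinates in $A$. The affine forms of $h$ and $h'$ become
$$a(A)=a(\emptyset)+\sum_{i\in A}u_i,\qquad a'(A)=a'(\emptyset)+\sum_{i\in A}u'_i,$$
with integers $|u_i|,|u_i'|\le W$. By (2), both $a(\emptyset)$ and $a'(\emptyset)$ lie in $(0,W)$. We may assume that $h(L)=1$ and $h'(L)=0$. By minimality, $h$ and $h'$ agree on every proper subset of $L$.

*Step 1: both forms are small at $L$.* Consider the conditions "all $u_i\ge1$" and "all $u_i'\le-1$". Under the first, $h=1$ on all subsets of $L$. Then $h'(L\setminus\{i\})=1$ for every $i$, and the second condition follows. Under the second, $h'=0$ on all subsets of size at least $W$. Then $h(L\setminus\{i\})=0$ for every $i$, and the first condition follows. If both hold, every subset of size $W$ is a closer disagreement. So neither holds.

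Take $i$ with $u_i\le0$. Then $h(L\setminus\{i\})=1$, so $h'(L\setminus\{i\})=1$, and (2) gives $a'(L)\in(-W,0)$. Take $j$ with $u'_j\ge0$. Then $h'(L\setminus\{j\})=0$, so $h(L\setminus\{j\})=0$, and (2) gives $a(L)\in(0,W)$.

*Step 2: a zero-sum set for $h$.* Lemma 6.1 gives a nonempty $A\subseteq L$ with $|A|\le2W$ and $\sum_{i\in A}u_i=0$. Thus $h(A)=h(L\setminus A)=1$. Both sets are proper subsets of $L$, so
$$a'(A)>0,\qquad a'(L\setminus A)>0 .$$
Since $a'(L)<0$, the second inequality gives $\sum_{i\in A}u'_i<0$. Therefore $a'(A)\in(0,W)$.

*Step 3: a disjoint zero-sum set for $h'$.* Apply Lemma 6.1 to $(u'_i)_{i\in L\setminus A}$, with initial value $a'(A)$ and final value $a'(L)$. This gives a nonempty $A'\subseteq L\setminus A$ with $\sum_{i\in A'}u'_i=0$. Hence $h'(L\setminus A')=0$, and so $a(L\setminus A')<0$.

For $K=L\setminus(A\cup A')$, we now have
$$a(K)=a(L\setminus A')<0<a'(L\setminus A)=a'(K).$$
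This is a closer disagreement, which is a contradiction. ∎

### 6.2 Linear forms on slices

Let $C_1,\dots,C_k$ partition the coordinates into blocks of sizes $d_1,\dots,d_k$, and write $\mathbf d=(d_1,\dots,d_k)$. The *profile* $\pi(x)\in\mathbb Z^k$ lists the number of ones of $x$ in each block. The *slice* of a profile is the set of points having that profile.

**Lemma 6.3.** *Let $X$ be uniform on the slice of $\pi$, let $p\in(0,1)$, and let $w\in\mathbb Z^d$. Let $J$ be an open interval of length $W$. If $w\cdot x\notin J$ for some $x$ in the slice, then*
$$\Pr[w\cdot X\notin J]\ \ge\ e^{-\|\pi-p\mathbf d\|_1}\left(\frac{p(1-p)}{e^2}\right)^{W}. \tag{3}$$

*Proof.* Put $\mu_j=\min(\pi_j,d_j-\pi_j)$.

*The probability of a pattern.* Let $m_j\le\mu_j$ with $\sum_jm_j\le W$. In each block $j$, prescribe $m_j$ given coordinates to be one and $m_j$ other given coordinates to be zero. We claim that $X$ obeys this pattern with probability at least the right side of (3).

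With $(s)_m$ denoting the falling factorial, the probability is
$$\prod_j\frac{(\pi_j)_{m_j}\,(d_j-\pi_j)_{m_j}}{(d_j)_{2m_j}} .$$
For integers $1\le m\le s$ and real $t>0$, we have
$$(s)_m=\binom sm m!\ \ge\ (s/e)^m\ \ge\ (t/e)^m\,e^{-\max(t-s,\,0)} .$$
The last step is clear if $t\le s$. If $t>s$, it follows from $(t/s)^m\le(t/s)^s\le e^{t-s}$.

Apply this with $(s,t)=(\pi_j,pd_j)$ and with $(s,t)=(d_j-\pi_j,(1-p)d_j)$, and use $(d_j)_{2m_j}\le d_j^{2m_j}$. The $j$th factor is then at least
$$e^{-|\pi_j-pd_j|}\bigl(p(1-p)/e^2\bigr)^{m_j}.$$
This bound also holds when $m_j=0$. Multiplying over $j$ proves the claim.

*The choice of pattern.* Sort each block by the value of $w_i$. For $s=1,\dots,\mu_j$, pair the $s$th lightest coordinate of $C_j$ with its $s$th heaviest. These pairs are disjoint. Call a pair *active* if its two weights differ. Within each block, the active pairs are those with the smallest values of $s$.

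Select $W$ active pairs if there are that many, and select all active pairs otherwise. Let $E_{\rm low}$ be the set of points in the slice at which every selected pair has its light coordinate equal to one and its heavy coordinate equal to zero. Define $E_{\rm high}$ by the reverse assignment. By the claim, each set has probability at least the right side of (3).

Suppose that $W$ pairs were selected. Swapping within the pairs is a bijection from $E_{\rm low}$ to the disjoint set $E_{\rm high}$, and it increases $w\cdot x$ by at least $W$. So a point and its image cannot both have values in $J$. This proves (3).

Suppose instead that fewer than $W$ pairs were selected, so that all active pairs were. If block $j$ has an inactive pair, its unprescribed coordinates all have the same weight. If it has none, then $\mu_j$ pairs are prescribed, and the profile forces its remaining coordinates to be all zero or all one. In either case, on $E_{\rm low}$ the block contributes the sum of its $\pi_j$ smallest weights. Thus every point of $E_{\rm low}$ minimizes $w\cdot x$ over the slice. Likewise, every point of $E_{\rm high}$ maximizes it. By assumption, the minimum or the maximum lies outside $J$, which proves (3). ∎

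### 6.3 Symmetries of the majority function

In Sections 6.3–6.5, we assume for a contradiction that Lemma 3.1 fails. Thus $|V|\ge2$, condition (1) holds with $\beta=(2^{26}r)^{-W}$, and $f$ is not constant. Probabilities involving $w$ refer to a uniformly random $h\in V$. A coordinate is *relevant* if $f$ depends on it.

**Lemma 6.4.** *After complementing some coordinates, the following hold.*

*(a) The function $f$ is nondecreasing, and $\Pr[w_i\le0]<2\beta$ for every relevant $i$.*

*(b) There is a partition into $k\le W+1$ blocks such that $f$ is constant on each slice. The irrelevant coordinates, if there are any, form one of the blocks.*

*Proof.* We use one observation twice. By (1), any subset of $V$ with probability at least $2\beta$ contains a hypothesis that agrees with $f$ at two given tests.

(a) Apply the observation to the ends of an edge in direction $i$. If $\Pr[w_i\ge0]\ge2\beta$, then $f$ is nondecreasing in $x_i$. If $\Pr[w_i\le0]\ge2\beta$, then $f$ is nonincreasing in $x_i$. At least one of these conditions holds. Replacing $x_i$ by $1-x_i$ in all hypotheses preserves the weight bound, the overshoots and the undershoots, so we can make $f$ nondecreasing in every coordinate. For a relevant coordinate, $f$ cannot also be nonincreasing, and so $\Pr[w_i\le0]<2\beta$.

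(b) Call $i$ and $j$ equivalent if swapping them leaves $f$ unchanged. This is an equivalence relation, and we take its classes as the blocks. Then $f$ is constant on slices, and the irrelevant coordinates form one class.

Apply the observation to a point and its image under a swap. It shows that $i$ and $j$ are equivalent whenever $\Pr[w_i=w_j]\ge2\beta$. Now take any $W+1$ relevant coordinates. By (a), with probability at least $1-2\beta(W+1)\ge1/2$, all of their weights lie in $\{1,\dots,W\}$, and then two of the weights are equal. Hence some fixed pair has equal weights with probability at least $1/(W(W+1))\ge2\beta$. There are therefore at most $W$ classes of relevant coordinates. ∎

From now on we use this partition, and we write $f(\pi)$ for the value of $f$ on the slice of $\pi$.

### 6.4 A central boundary edge

This is the only place where balance is used. Let
$$q=\frac1{8(r+1)} .$$

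**Lemma 6.5.** *There are a number $p\in[q,1-q]$ and an edge $\{x^-,x^+\}$ such that $f(x^-)=0$, $f(x^+)=1$, and*
$$\|\pi(x^+)-p\mathbf d\|_1\le2W .$$

*Proof.* Let $N$ be the number of relevant coordinates, and let $Z$ be the set of irrelevant ones.

*Step 1: the irrelevant coordinates usually carry little weight.* We show that
$$\Pr\Bigl[\sum_{i\in Z}|w_i|\ge W\Bigr]\le2^{W+1}\beta. \tag{4}$$
Take a boundary edge of $f$, and overwrite its coordinates in $Z$ with uniformly random bits, using the same bits at both ends. The result is a random boundary edge $\{Y,Y'\}$ of $f$, with $f(Y)=0$.

Fix a hypothesis $h$ with $\sum_{i\in Z}|w_i|\ge W$. Choose $I\subseteq Z$ with $|I|\le W$ and $\sum_{i\in I}|w_i|\ge W$. For any values of the bits outside $I$, two of the assignments to $I$ give values of $a(Y)$ that differ by at least $W$. One of these values lies outside $(-W,0)$. By (2), $h$ therefore errs at $Y$ or $Y'$ with probability at least $2^{-W}$. By (1), the average of this error probability over all $h\in V$ is less than $2\beta$. This proves (4).

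*Step 2: the boundary is central unless $N$ is small.* Define profiles $\pi^{\rm lo}$ and $\pi^{\rm hi}$ by
$$\pi^{\rm lo}_j=\lfloor qd_j\rfloor,\qquad \pi^{\rm hi}_j=\lceil(1-q)d_j\rceil .$$
We claim that if $f(\pi^{\rm lo})=1$ or $f(\pi^{\rm hi})=0$, then $qN\le W/2$.

Suppose that $f(\pi^{\rm lo})=1$. Draw $h$ uniformly from $V$, and independently draw $X$ uniformly from the slice of $\pi^{\rm lo}$. Consider four events.

1. We have $h(X)=0$. By (1), this has probability less than $\beta$.
2. We have $\sum_{i\in Z}|w_i|\ge W$. By (4), this has probability at most $2^{W+1}\beta$.
3. More than $qN/W$ relevant coordinates have $w_i\le0$. By Lemma 6.4(a) and Markov's inequality, this has probability at most $2\beta W/q$.
4. We have $\sum_i|w_i|X_i>2q\|w\|_1$. Since $\mathbb E[X_i]\le q$, this has probability at most $1/2$.

Because $\beta\bigl(1+2^{W+1}+16W(r+1)\bigr)<1/2$, some pair $(h,X)$ avoids all four events. For this pair, $\|w\|_1\ge N-qN/W\ge N/2$, and the negative weights have total absolute value at most $W+qN$. Balance and $a(X)>0$ now give
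$$
\begin{aligned}
8q\|w\|_1\ \le\ a_-\ &<\ a(X)-\min_xa(x)\\
&=\sum_{w_i>0}w_iX_i+\sum_{w_i<0}|w_i|(1-X_i)\\
&\le\ 2q\|w\|_1+W+qN .
\end{aligned}
$$
Thus $3qN\le6q\|w\|_1\le W+qN$, as claimed.

If $f(\pi^{\rm hi})=0$, draw $X$ from the slice of $\pi^{\rm hi}$ instead. Replace event 1 by $h(X)=1$, and replace $X_i$ by $1-X_i$ in event 4. The same calculation applies to $a_+<\max_xa(x)-a(X)$.

*Step 3: finding the edge.* We build a path of profiles from $\pi^{\rm lo}$ to $\pi^{\rm hi}$ in which each step increases one entry by one. Follow $(\lfloor td_j\rfloor)_j$ as $t$ runs from $q$ to $1-q$, performing simultaneous jumps one at a time. Then raise the entries one at a time to $\lceil(1-q)d_j\rceil$. Every profile on this path is within one, in each entry, of $p\mathbf d$ for some $p\in[q,1-q]$. Its $\ell_1$ distance from $p\mathbf d$ is therefore at most $k\le2W$.

If $f(\pi^{\rm lo})=0$ and $f(\pi^{\rm hi})=1$, then $f$ changes from $0$ to $1$ along this path. Otherwise $qN\le W/2$ by Step 2. In that case, extend the path backwards until all relevant blocks are empty, and forwards until they are all full, leaving the irrelevant block unchanged. Each new profile is within $\ell_1$ distance $qN+1\le2W$ of $q\mathbf d$ or of $(1-q)\mathbf d$. Since $f$ is nondecreasing and not constant, it changes from $0$ to $1$ along the extended path.

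In both cases, take a step at which $f$ changes, and choose adjacent points $x^-$ and $x^+$ with those two profiles. ∎

### 6.5 Proof of Lemma 3.1

Fix $p$, $x^-$ and $x^+$ from Lemma 6.5. Call $h\in V$ *good* if it agrees with $f$ at both ends of every boundary edge of $f$ contained in $B(x^+,4W)$.

*More than half of the hypotheses are good.* Let $\Pi$ be the set of profiles within $\ell_1$ distance $4W$ of $\pi(x^+)$. It contains the profile of every point in $B(x^+,4W)$. Since $k\le2W$,
$$|\Pi|\le2^k\binom{4W+k}{k}\le2^{4W+2k}\le2^{8W}.$$
Let $e_h(\pi)$ be the fraction of the slice of $\pi$ on which $h$ errs, and let $e_h=\sum_{\pi\in\Pi}e_h(\pi)$. By (1),
$$\mathbb E_{h\in V}[e_h]<2^{8W}\beta. \tag{5}$$

Suppose that $h$ is not good. Then it errs at an end $y$ of some boundary edge $\{y,y'\}$ of $f$ in the ball. Let $J=(-W,0)$ if $f(y)=0$, and let $J=(0,W)$ if $f(y)=1$. Since $h$ errs at $y$, we have $a(y)\notin J$.

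Let $\sigma$ be a uniformly random permutation of the coordinates that preserves each block. Then $\{\sigma y,\sigma y'\}$ is a boundary edge of $f$, and its ends are uniform on the slices of $\pi(y)$ and $\pi(y')$. Whenever $a(\sigma y)\notin J$, inequality (2) shows that $h$ errs at one of these ends.

We have $\|\pi(y)-p\mathbf d\|_1\le6W$ and $p(1-p)\ge q/2\ge1/(32r)$. Lemma 6.3, applied to the interval $\theta+J$, gives
$$e_h\ \ge\ e_h(\pi(y))+e_h(\pi(y'))\ \ge\ \Pr_\sigma[a(\sigma y)\notin J]\ \ge\ (32e^8r)^{-W}\ \ge\ (2^{17}r)^{-W}.$$
By (5) and Markov's inequality, the fraction of hypotheses that are not good is less than
$$2^{8W}\beta\,(2^{17}r)^W=2^{-W}\le\tfrac12 .$$
As $|V|\ge2$, at least two hypotheses are good.

*A good hypothesis equals $f$ on $B(x^+,4W-1)$.* Let $h$ be good, so that in particular $h(x^-)=0$ and $h(x^+)=1$. Take $y\in B(x^+,4W-1)$, and let $Q$ be the smallest subcube containing $x^-$, $x^+$ and $y$. Then $Q\subseteq B(x^+,4W)$.

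The set $\{x\in Q:h(x)=1\}$ is connected by edges. Indeed, from any of its points we can flip coordinates one at a time to reach a fixed maximizer of $a$ on $Q$, without ever decreasing $a$. Similarly, $\{x\in Q:h(x)=0\}$ is connected.

So some path in $Q$ on which $h$ is constant joins $y$ to $x^-$ or to $x^+$. Since $h$ is good, this path contains no boundary edge of $f$. Hence $f$ is also constant on it. The two functions agree at the last point of the path, and therefore $h(y)=f(y)$.

We have found two distinct hypotheses that are $0$ at $x^-$, are $1$ at $x^+$, and agree on all of $B(x^+,4W-1)$. This contradicts Lemma 6.2. ∎

### 6.6 Necessity of dependencies

Let $r\ge2$, let $\ell\ge\max(6,W(r+1))$ be an integer, and set
$$t=1+\left\lceil\frac{\ell-1}{r+1}\right\rceil .$$
Then $W\le t<\ell$ and $t/\ell\le\frac1{r+1}+\frac2\ell$. For a test $x$, let $S(x)=\{i\le\ell:x_i=1\}$, and define $g(x)=\mathbf 1[|S(x)|\ge t]$.

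*Proof of Proposition 3.1.* Take $\ell=d$. For each $I\subseteq\{1,\dots,\ell\}$ of size $W$, let $h_I$ have weight $W-1$ on $I$, weight $W$ elsewhere, and threshold $\theta=W(t-1)+\frac12$. Then $\|w\|_1=W(\ell-1)$ and
$$a_-=W(t-1)+\tfrac12,\qquad a_+=W(\ell-t)-\tfrac12 .$$
The definition of $t$ gives $a_-\ge W(\ell-1)/(r+1)$. Since $\ell-\frac52\ge\frac23(\ell-1)$ and $r\ge2$, we also have
$$a_+\ \ge\ W\Bigl(\ell-\frac52-\frac{\ell-1}{r+1}\Bigr)\ \ge\ \frac{W(\ell-1)}{r+1}.$$
So $h_I$ is $r$-balanced. The tests $0^d$ and $1^d$ show that the coherence is $1/2$.

The affine form of $h_I$ is
$$a(x)=W(|S(x)|-t)+W-\tfrac12-D(x), \tag{6}$$
where $D(x)=|S(x)\cap I|\in\{0,\dots,W\}$. Hence $h_I(x)\ne g(x)$ exactly when $|S(x)|=t$ and $I\subseteq S(x)$. As $W\le t<\ell$, these $n=\binom\ell W\ge2$ hypotheses are distinct.

At any test, the fraction of hypotheses that differ from $g$ is at most
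$$\binom tW\Big/\binom\ell W\le(t/\ell)^W\le\delta^W .$$
This bounds the split constants, and Theorem 3.1(a) then gives $1/\alpha\ge\delta^{-W}-2$. Finally, answer all queries according to $g$. After fewer than $\delta^{-W}/2$ queries, more than $n/2$ hypotheses remain consistent, so the algorithm cannot have finished. ∎

*Proof of Proposition 3.2.* Require also that $\ell\ge2r(r+1)$, so that $t/\ell\le1/r$. Add $m$ extra coordinates, where $m\ge\max\bigl(2,\binom\ell{W-2}\bigr)$ is arbitrary.

A hypothesis is indexed by a set $I\subseteq\{1,\dots,\ell\}$ of size $W-2$ and an ordered pair $(i,j)$ of distinct extra coordinates. It has weight $W-1$ on $I$ and weight $W$ on the rest of the first $\ell$ coordinates. It has weight $-1$ on $i$, weight $1$ on $j$, and weight $0$ on the other extra coordinates. Its threshold is $W(t-1)+\frac32$.

The overshoot and the undershoot are each larger by $2$ than in the previous proof, so the hypothesis is $r$-balanced. Its affine form is (6), now with
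$$D(x)=|S(x)\cap I|+x_i+(1-x_j)\in\{0,\dots,W\}.$$
It therefore differs from $g$ exactly when $|S(x)|=t$, $I\subseteq S(x)$, $x_i=1$ and $x_j=0$. It follows that the hypotheses are distinct, that the all-zeros and all-ones tests give coherence $1/2$, and that
$$n=\binom\ell{W-2}m(m-1)\le m^3 .$$

Answer all queries according to $g$, and suppose that fewer than $r^{W-2}\log m$ have been made. Say that a query $x$ *covers* $I$ if $|S(x)|=t$ and $I\subseteq S(x)$. Each query covers at most a $(t/\ell)^{W-2}\le r^{-(W-2)}$ fraction of the sets $I$. So some $I$ is covered by fewer than $\log m$ queries.

By the pigeonhole principle, there are two extra coordinates $i\ne j$ with $x_i=x_j$ in all of those queries. The hypotheses $(I,i,j)$ and $(I,j,i)$ are then both consistent with every answer. Hence every algorithm has cost at least $r^{W-2}\log m\ge\frac13r^{W-2}\log n$. ∎
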